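\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}

\newcommand{\R}{\mathbb{R}}
\newcommand{\x}{\mathbf{x}}
\newcommand{\y}{\mathbf{y}}
\newcommand{\z}{\mathbf{z}}
\newcommand{\Q}{\mathcal{Q}}
\DeclareMathOperator*{\argmin}{arg\,min}
\DeclareMathOperator{\relu}{ReLU}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}{Corollary}[theorem]

\title{Implicit Approximation with Cubes}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short, self-contained proof of the universal approximation theorem for \emph{implicit models}, due to Florence et al.: minimizing a continuous energy can approximate any set-valued function, with error measured as distance to its graph. The proof replaces the graph by the grid cubes that meet it. The $\ell^1$ distance to these cubes is an explicit ReLU expression, and the graph of its $\argmin$ is exactly their union. No approximation theorem for neural networks is used, and no nearest-point or subsequence argument. The result holds on the whole space, with no regularity assumption on the target. It also shows that minimizers always exist and that every value of the target is among them.
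\end{abstract}

\section{Introduction}

An implicit policy answers an observation $\x$ with an action $\hat\y\in\argmin_\y g_\theta(\x,\y)$. Florence et al.~\cite{ibc} support the use of such policies in behavioral cloning with two theorems. The first represents every set-valued function with closed graph exactly. The second, their universal approximation theorem, approximates an arbitrary set-valued function.

Their proof of the second has three stages. It takes the distance to the graph $G$ as an energy, invokes Cybenko's theorem~\cite{cybenko} to approximate that energy, and then estimates how the error affects the minimizers. The middle stage contains most of the mathematics, since Cybenko's proof rests on the Hahn--Banach theorem, the Riesz representation theorem and Fourier analysis. Can the last two stages be avoided?

In this work we avoid them by changing the order of operations. We use
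\[
\text{the distance to an approximation of }G
\qquad\text{instead of}\qquad
\text{an approximation of the distance to }G.
\]
The approximation of $G$ is the union of the small grid cubes that meet it. This union is itself a closed graph, so the approximation theorem becomes an instance of the representation theorem, whose proof takes four sentences.

\textbf{Paper Organization.} Sec.~\ref{sec:background} fixes notation and Sec.~\ref{sec:intuition} contrasts the two approaches. Sec.~\ref{sec:theory} states the theorems, Sec.~\ref{sec:related} credits earlier work, and Sec.~\ref{sec:conclusion} concludes. Complete proofs are in Appendix~\ref{app:proofs}.

\section{Background: Graphs and Distances}\label{sec:background}

Write $N=m+n$ and $\z=(\x,\y)\in\R^m\times\R^n$. A \emph{set-valued function} $F$ assigns a nonempty set $F(\x)\subseteq\R^n$ to every $\x\in\R^m$. Its \emph{graph} is $G=\{(\x,\y):\y\in F(\x)\}$. Any subset of $\R^N$ that contains $G$ is again the graph of a set-valued function. For nonempty $S\subseteq\R^N$, put
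\[
d_S(\z)=\inf_{\mathbf{s}\in S}\|\z-\mathbf{s}\|.
\]
Thm.~\ref{thm:rep} holds in any norm. Everywhere else we use the $\ell^1$ norm. It dominates the Euclidean norm, so our upper bounds on the distance to $G$ are also Euclidean bounds.

\section{Properties of Approximating the Graph vs.\ the Energy}\label{sec:intuition}

Take $m=n=1$ and the two-valued function $F(x)=\{0,1\}$. The energy used in~\cite{ibc} is $g(x,y)=2\min(|y|,|y-1|)$.

\textbf{Approximating the energy.} For small $\eta>0$, the function $g+\eta\tanh y$ is uniformly close to $g$, but its only minimizer is $y=0$. Thus a uniform error bound does not determine the minimizers. They must be located by a further estimate, and a whole branch can be lost.

\textbf{Approximating the graph.} Cover the lines $y=0$ and $y=1$ by small closed squares. The distance to their union vanishes on two thin strips and is positive elsewhere. We know the minimizers because we chose them, and both branches are kept. The same argument works for every $F$.

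\section{Theoretical Results: Universal Approximation with Cubes}\label{sec:theory}

We state the two theorems in the order of~\cite{ibc}. The first includes the Lipschitz bound from the appendix of that paper.

\begin{theorem}\label{thm:rep}
Let $F$ be a set-valued function with closed graph $G$. Then $d_G$ is $1$-Lipschitz, and $\argmin_\y d_G(\x,\y)=F(\x)$ for every $\x\in\R^m$.
\end{theorem}

Multiplying by $L>0$ gives an $L$-Lipschitz energy with the same minimizers, which is Corollary~1.1 of~\cite{ibc}.

\begin{theorem}\label{thm:approx}
Let $F$ be any set-valued function, with graph $G$. The energy $g=2d_G$ is continuous, and the following hold for every $\epsilon>0$.
\begin{enumerate}
\item[(a)] There is a continuous $g_\theta:\R^N\to\R$, equal on each bounded set to a ReLU network, such that $\sup_{\R^N}|g_\theta-g|<\epsilon$ and, for every $\x\in\R^m$,
\begin{equation}\label{eq:guarantee}
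F(\x)\ \subseteq\ \argmin_{\y\in\R^n}g_\theta(\x,\y)\ \subseteq\ \{\y:d_G(\x,\y)<\epsilon\}.
\end{equation}
\item[(b)] The second inclusion also holds with $g_\theta$ replaced by any function $h$ satisfying $|h-g|<\epsilon$ everywhere.
\end{enumerate}
\end{theorem}

Part~(a) alone implies Theorem~2 of~\cite{ibc}, which asserts that a continuous approximator with the error bound and the second inclusion exists. The proof in~\cite{ibc} also yields~(b). We keep that one-line argument so that nothing is lost, but (a) does not depend on it. Table~\ref{tab:compare} compares the two proofs.

\begin{table}[h]
\centering
\small
\begin{tabular}{@{}lll@{}}
\toprule
Step & Florence et al.~\cite{ibc} & Thms.~\ref{thm:rep} and~\ref{thm:approx}(a)\\
\midrule
Positivity off a closed graph & nearest point, by compactness & the complement is open\\
Existence of $g_\theta$ & Cybenko's theorem & one formula, Eq.~\eqref{eq:network}\\
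Location of its minimizers & perturbation estimate & Thm.~\ref{thm:rep} again\\
Its minimizers include $F(\x)$ & not guaranteed & by construction\\
\bottomrule
\end{tabular}
\caption{What each proof uses.}\label{tab:compare}
\end{table}

\section{Related Work}\label{sec:related}

\textbf{Implicit Models.} The two theorems, the use of the distance to the graph as an energy, and the argument for Thm.~\ref{thm:approx}(b) are due to Florence et al.~\cite{ibc}. Theirs is the only earlier proof we know of at this generality. Our proof of Thm.~\ref{thm:rep} is theirs with the nearest-point lemma removed, and what remains is the textbook fact that a closed set is the zero set of its distance function. Realizing a correspondence as a set of optimizers was studied earlier, under convexity assumptions, by Komiya~\cite{komiya}.

\textbf{Approximation of Discontinuous and Set-Valued Functions.} Marx et al.~\cite{marx} and Henrion et al.~\cite{henrion} approximate discontinuous functions on compact sets by the $\argmin$ of a polynomial. Bianchini et al.~\cite{bianchini} relate graph distance to implicit training losses. More recently, Furuya et al.~\cite{furuya} approximate maximally monotone operators in the sense of local graph convergence, and Jore and Liu~\cite{jore} represent finitely many locally Lipschitz branches as attractors of an iteration. These works treat more structured targets than Thm.~\ref{thm:approx} does.

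\textbf{Cube Covers, Networks for Distances.} Both of our ingredients are known. Covering a set by the grid cubes that meet it goes back to Jordan content, and enclosing a graph in cubes is a standard device in computational topology~\cite{kmm}. Computing minima and $\ell^1$ distances with ReLUs is also standard. Closest to our construction, Cloninger and Klock~\cite{cloninger} build ReLU approximations to functions of the distance to a set, and Michaux et al.~\cite{michaux} give exact network formulas for signed distances between planar zonotopes. One could substitute a construction like that of~\cite{cloninger} for Cybenko's theorem in~\cite{ibc}. The proof would then be constructive on a bounded domain, but would keep all three stages. An approximating set that \emph{contains} the graph removes the perturbation stage as well.

\section{Conclusion}\label{sec:conclusion}

We obtained universal approximation for implicit models by representing a slightly enlarged graph exactly. The only facts needed are the triangle inequality, the definition of a closed set, and that a bounded set meets finitely many cubes of a grid. As in~\cite{ibc}, the result concerns the existence of an energy and says nothing about training one.

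\appendix

\section{Contributions Statement}

\begin{enumerate}
\item We derive the approximation theorem of~\cite{ibc} by applying its representation theorem to a cube cover of the graph. The proof uses no cited result, and the resulting policy keeps every value of the target.
\item Separately from the proof, Appendix~\ref{app:discussion} shows that a single finite ReLU network suffices for bounded observations, and can fail to exist for unbounded ones.
\end{enumerate}

\section{Proofs}\label{app:proofs}

\subsection{Definitions}

Let $\relu(t)=\max(t,0)$. A \emph{ReLU network} is a finite composition of affine maps and coordinatewise applications of $\relu$. The \emph{grid cubes} of side $s$ are the closed sets $\prod_{i=1}^N[k_is,(k_i+1)s]$ with $k_i\in\mathbb{Z}$. They cover $\R^N$, each has $\ell^1$ diameter $Ns$, and a bounded set meets only finitely many of them.

\subsection{Proofs}

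\begin{proof}[Proof of Thm.~\ref{thm:rep}]
For any nonempty $S$, taking the infimum over $\mathbf{s}\in S$ in $\|\z-\mathbf{s}\|\le\|\z-\z'\|+\|\z'-\mathbf{s}\|$ gives $d_S(\z)\le\|\z-\z'\|+d_S(\z')$. By symmetry, $d_S$ is $1$-Lipschitz.

The function $d_G$ is zero on $G$ and positive elsewhere, because a point outside the closed set $G$ is the center of a ball that misses $G$. Since $F(\x)\neq\emptyset$, the minimum of $d_G(\x,\cdot)$ is therefore $0$, and it is attained exactly on $F(\x)$.
\end{proof}

\begin{proof}[Proof of Thm.~\ref{thm:approx}]
(a) Take the grid whose cubes have diameter $\delta=\epsilon/3$. Let $\Q$ be the family of cubes that meet $G$, let $S$ be their union, and put $g_\theta=2d_S$. Both $g$ and $g_\theta$ are continuous by the Lipschitz bound above. By construction,
\begin{equation}\label{eq:cover}
G\subseteq S,\qquad\text{and every point of $S$ is within $\delta$ of a point of $G$.}
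\end{equation}
Hence $d_S\le d_G\le d_S+\delta$, so $\sup|g_\theta-g|\le2\delta<\epsilon$.

The set $S$ is closed, since each ball meets only finitely many of its closed cubes. It contains $G$, so it is the graph of a set-valued function. By Thm.~\ref{thm:rep},
\[
\argmin_\y g_\theta(\x,\y)=\{\y:(\x,\y)\in S\},
\]
and the two halves of~\eqref{eq:cover} are the two inclusions in~\eqref{eq:guarantee}.

It remains to write $g_\theta$ as a network. The $\ell^1$ distance to a cube is the sum of the distances to its coordinate intervals, so
\begin{equation}\label{eq:network}
g_\theta(\z)=2\inf_{\prod_i[a_i,b_i]\,\in\,\Q}\ \sum_{i=1}^N\big(\relu(a_i-z_i)+\relu(z_i-b_i)\big).
\end{equation}
On a bounded set $B$ we have $d_S<R$ for some $R$, so only the finitely many cubes within distance $R$ of $B$ are needed. A finite minimum of nonnegative values is computed by repeating $\min(u,v)=\relu(u)-\relu(u-v)$, with waiting values passed through each layer as $u=\relu(u)$. Thus $g_\theta$ equals a ReLU network on $B$.

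(b) Let $\hat\y$ minimize $h(\x,\cdot)$, and pick $\y\in F(\x)$, so that $g(\x,\y)=0$. Then
\[
2d_G(\x,\hat\y)<h(\x,\hat\y)+\epsilon\le h(\x,\y)+\epsilon<2\epsilon.\qedhere
\]
\end{proof}

\section{Theory Implications and Discussion}\label{app:discussion}

The proofs above are complete. This section explains their scope.

\textbf{Other norms and approximators.} Any norm is at most $c\|\cdot\|_1$, where $c$ is the largest norm of a standard basis vector. Running the proof with $c\|\cdot\|_1$ gives the distance guarantee in that norm, and only multiplies~\eqref{eq:network} by $c$. The proof of~(b) also applies when minimizing over a set $Y$ that meets $F(\x)$, and then needs the error bound only on $\{\x\}\times Y$. So it covers any class of approximators that is universal on compact sets.

\textbf{Bounded observations.} A network that is accurate on a bounded region could still have spurious minimizers outside it. The cube construction avoids this, even when $F$ is unbounded.

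\begin{corollary}
For bounded sets $X\subseteq\R^m$ and $B\subseteq\R^N$, there is one ReLU network $h$, equal to $g_\theta$ on $B$, such that for every $\x\in X$,
\[
\emptyset\neq\argmin_{\y\in\R^n}h(\x,\y)\subseteq\{\y:d_G(\x,\y)<\epsilon\}.
\]
\end{corollary}

\begin{proof}
Keep the finitely many cubes needed in~\eqref{eq:network} on $B$. For each of the finitely many grid cubes $C\subseteq\R^m$ that meet $X$, also keep one cube $C\times C'\in\Q$, which exists because $F$ has nonempty values. The union $S'\subseteq S$ of the kept cubes is closed and meets $\{\x\}\times\R^n$ for each $\x\in X$. Hence, at each such $\x$, the minimizers of $h=2d_{S'}$ form the nonempty set $\{\y:(\x,\y)\in S'\}$. Now apply~\eqref{eq:cover}.
\end{proof}

\textbf{Unbounded observations.} Theorem~2 of~\cite{ibc} is stated on all of $\R^N$ and leaves the class of approximators unspecified. The result it cites~\cite{cybenko} says that, for a continuous sigmoidal $\sigma$, finite sums $\sum_j\alpha_j\sigma(\mathbf{w}_j\cdot\z+\beta_j)$ are uniformly dense in $C([0,1]^N)$. This does not supply a global approximator: such sums are bounded, whereas $g=2\|\y\|$ when $F\equiv\{\mathbf{0}\}$. Eq.~\eqref{eq:network} does supply one, using finitely many units on each bounded set. A single finite ReLU network cannot be demanded instead, whichever energy $g$ is chosen.

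\begin{proposition}
Let $m=n=1$, $F(x)=\{x^2\}$ and $\epsilon>0$. No ReLU network $h$ satisfies $\emptyset\neq\argmin_yh(x,y)\subseteq\{y:d_G(x,y)<\epsilon\}$ for all $x\in\R$.
\end{proposition}

\begin{proof}
Suppose $h$ does. By induction on the layers, finitely many lines cut the plane into regions on whose closures $h$ is affine. So there is a $K>0$ such that, for all large $x$, the function $h(x,\cdot)$ is affine on each of the rays $y\ge Kx$ and $y\le-Kx$. An affine function that attains its minimum on a closed ray attains it at the endpoint. Hence some minimizer has $|\hat y|\le Kx$. But for $x>\epsilon$, the bound $d_G(x,\hat y)<\epsilon$ forces $\hat y>(x-\epsilon)^2-\epsilon$. This is a contradiction for large $x$.
\end{proof}

\section{Limitations}

On a fixed bounded region, the construction can use on the order of $\epsilon^{-N}$ cubes, and it requires knowing which cubes meet the graph. It is therefore an existence proof, with no claim about learning from samples or the cost of inference. As in~\cite{ibc}, the guarantee bounds the distance from $(\x,\hat\y)$ to the graph. Near a discontinuity, $\hat\y$ can still be far from $F(\x)$.

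\end{document}
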